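# Test Your Limits: How Many Features Must Be Scaled to Expose an Overconfident ReLU Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) detectors for tabular data are often evaluated by multiplying one feature by a large factor. Ulmer and Cinà proved that the uncertainty of ReLU ensembles converges under this operation, and that a single network without ties becomes certain. One might hope for a stronger theorem: if an ensemble is overconfident anywhere far from the data, then scaling a few features reveals it.

We determine how far such a theorem can go. Suppose that $K$ networks agree in some direction with normalized margin $\gamma$. To expose this in the worst case, it is necessary and sufficient to scale $\Theta(1/\gamma^2+\sqrt K/\gamma)$ features together, with no dependence on dimension, width or depth. Below this threshold we construct ensembles that retain uncertainty $\Theta(\min\{1,1/(\gamma^2s)\})$ whenever $s$ features are scaled, and this level is optimal. A single binary network with one hidden layer of $n$ units obeys a different law, $\Theta(\min\{1/\gamma,\log n\})$. The quadratic gain comes from a construction used in quantum mean estimation.

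## 1 Introduction

A classifier used in a hospital should signal when a patient is unlike those it was trained on. Real OOD samples are scarce, so this ability is often checked on synthetic ones. A standard protocol multiplies a single feature by 10, 100 or 1000 and asks whether the uncertainty reacts (Ulmer et al., 2020; Azizmalayeri et al., 2023).

Ulmer and Cinà (2021) analyzed the limit of this protocol. Their Theorem 1 states that four common uncertainty metrics converge for ensembles of ReLU networks. Their Proposition 2 identifies the limit for a single network without ties as complete certainty. For ensembles the value of the limit is left open, and the restriction to coordinate axes is discussed only informally. It is therefore unclear what has been learned about a model that passes the test.

We answer this question for any number $s$ of scaled features. We make three contributions:

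1. We construct overconfident ensembles that remain uncertain under *every* scaling of $s$ features, for $s$ up to order $1/\gamma^2+\sqrt K/\gamma$. For $K\ge2$ the examples survive perturbation of the weights, so no genericity assumption excludes them.
2. We prove matching upper bounds, without logarithmic loss, on both the number of features and the uncertainty that can be retained (Theorem 1).
3. We show that a single shallow binary network is quadratically easier to expose, and that it needs $2^{\Theta(s)}$ units to pass all tests on $s$ features while being overconfident.

## 2 Related Work

Hein et al. (2019) proved that a ReLU network without ties becomes certain when the whole input is scaled, and Ulmer and Cinà (2021) treated a single feature. Kristiadi et al. (2020) bounded the limiting confidence under Gaussian approximate posteriors. We know of no earlier bound relating the scaling of a few features to the scaling of all of them.

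Our upper bounds are related to sparse approximation. Maurey's sampling argument (Pisier, 1981), applied to all members at once, would show that $O(K/\gamma^2)$ features suffice. To improve on this we follow Reis and Rothvoss (2020, 2022), who sparsify by repeated partial coloring. For matrices with a single row, their approximate Carathéodory bounds give Lemma 4 up to logarithmic factors. We need arbitrary matrices and no such loss.

For shallow networks we use the unitary operator and spectral moment identities behind the mean estimation algorithm of Kothari and O'Donnell (2023). That quantum algorithms yield low-degree polynomials is due to Beals et al. (2001), and Drucker and de Wolf (2011) applied this in approximation theory. What we add is an exactly scale-equivariant approximation with a uniform error bound (Lemma 2). The halving step in Proposition 1 is standard; see Wigderson and Yehudayoff (2012). Proposition 2 rests on a theorem of Paturi (1992).

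## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $e_d$ for the coordinate vectors and $\phi$ for the ReLU. A vector is *$s$-sparse* if at most $s$ of its entries are nonzero. All constants in $O$, $\Omega$ and $\Theta$ are universal.

A classifier applies the softmax to logits $f:\mathbb R^D\to\mathbb R^C$ given by

$$f(x)=W_L\,\phi(\cdots\phi(W_1x+b_1)\cdots)+b_L .$$

Its size is measured by $\|f\|=\prod_l\|W_l\|_F$, as in Neyshabur et al. (2015), and we assume $\|f\|>0$. It is *shallow* if it has one hidden layer.

Let $f^\infty$ be the same network with all biases set to zero. It is Lipschitz and positively homogeneous, and $f-f^\infty$ is bounded. Hence, as $t\to\infty$,

$$f(x'+tv)=t\,f^\infty(v)+\text{a bounded term}. \tag{1}$$

Class $c$ *leads* at $v$ if $f^\infty(v)_c>f^\infty(v)_{c'}$ for all $c'\ne c$. By (1), the probability of a leading class tends to one from every starting point $x'$.

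### 3.2 Out-of-Distribution Tests

An *$s$-feature test* is a ray $x'+tv$, $t\to\infty$, where $x'$ is arbitrary and $v\neq0$ is $s$-sparse. Multiplying a nonzero feature $x'_d$ by a growing factor is the case $v=x'_de_d$.

### 3.3 Uncertainty Metrics

An *ensemble* is a list $f^{(1)},\dots,f^{(K)}$ of networks, for instance independently trained models or posterior samples. Let $\bar p$ be the average of their softmax outputs. Every logit is eventually affine along a ray, so the limit

$$\eta(x',v)=\lim_{t\to\infty}\Big(1-\max_c\bar p_c(x'+tv)\Big)$$

exists. The ensemble *fails* the test if $\eta(x',v)=0$, and *passes* it otherwise.

On a failed test all members converge to the same one-hot vector. Class variance, predictive entropy and mutual information then tend to zero as well.

Conversely, let $C=2$ and suppose that each class leads in at least a fraction $\delta$ of the members. Then $\eta\ge\delta$, and the limiting class variance is at least $\delta/2$. By Pinsker's inequality the limiting mutual information, and hence the entropy, is at least $\delta$.

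### 3.4 Additional Definitions

**Definition 1.** An ensemble is *$\gamma$-overconfident* if there are a unit vector $u$ and a class $c$ such that

$$f^{(k)\infty}(u)_c-f^{(k)\infty}(u)_{c'}\ \ge\ \gamma\,\|f^{(k)}\|\qquad\text{for all }k\text{ and all }c'\ne c .$$

Put $M_k=W_1^{(k)}/\|W_1^{(k)}\|_F$. Between $u$ and $v$, a difference of two outputs of $f^{(k)\infty}$ changes by at most $\sqrt2\,\|f^{(k)}\|\,\|M_k(u-v)\|$. Therefore

$$\|M_k(u-v)\|<\gamma/\sqrt2\quad\Longrightarrow\quad c\text{ leads at }v\text{ in member }k. \tag{2}$$

In particular, all four metrics tend to zero on an open cone of directions around $u$.

The *cost* of a sum $g(x)=\sum_ia_i\phi(w_i\cdot x)$ is $\sum_i|a_i|\,\|w_i\|$. A term $w\cdot x$ or $|w\cdot x|$ costs $2\|w\|$. When constructing examples, we identify $g$ with the binary classifier whose logits are $(g,0)$. After rescaling each unit so that $|a_i|=\|w_i\|$, the norm of this classifier equals the cost of $g$.

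## 4 Exposure of a Single Shallow Network

In this section $f$ is a shallow binary network with $n$ hidden units, and

$$g(x)=f^\infty(x)_1-f^\infty(x)_2=\sum_{i=1}^na_i\phi(w_i\cdot x).$$

By Cauchy–Schwarz, $g$ costs at most $\sqrt2\|f\|$. By (1), $f$ passes all $s$-feature tests exactly when $g$ vanishes on all $s$-sparse vectors. We first describe the cancellations that this forces.

**Definition 2.** A function on $\mathbb R^D$ is *$s$-local* if it is a finite sum of functions $F$, each of which depends on at most $s$ coordinates and satisfies $F(\lambda w)=|\lambda|F(w)$ for all real $\lambda$.

**Lemma 1.** *If $g$ vanishes on all $s$-sparse vectors, then $g(x)=\frac12\sum_ia_i|w_i\cdot x|$, and $\sum_ia_iF(w_i)=0$ for every $s$-local $F$.*

*Proof.* Write $\phi(z)=(z+|z|)/2$. The linear part of $g$ is zero because $g(e_d)=g(-e_d)$ for all $d$.

Fix a set $\mathcal S$ of at most $s$ coordinates, and group the nonzero restrictions $w_i|_{\mathcal S}$ by the line they span. Choose a unit vector $\nu$ on each line, and let $\alpha_\nu$ be the sum of $a_i\|w_i|_{\mathcal S}\|$ over its group. Then $\sum_\nu\alpha_\nu|\nu\cdot v|=0$ on $\mathbb R^{\mathcal S}$.

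Consider a point of $\nu^\perp$ that lies on none of the other hyperplanes. All terms except the one for $\nu$ are differentiable there, so $\alpha_\nu=0$. A summand $F$ depending only on $\mathcal S$ thus satisfies $\sum_ia_iF(w_i)=\sum_\nu\alpha_\nu F(\nu)=0$. ∎

To bound $g(u)$ in a dense direction $u$, it now suffices to approximate $w\mapsto|u\cdot w|$ by an $s$-local function. Sampling $s$ coordinates gives error $\|w\|/\sqrt s$. The next lemma is quadratically better.

**Lemma 2 (Local approximation of a neuron).** *For every unit vector $u$ and every $s\ge1$ there is an $s$-local $F$ such that*

$$\big|F(w)-|u\cdot w|\big|\le 14\,\|w\|/s\qquad\text{for all }w\in\mathbb R^D .$$

The proof is in Appendix A.1. It uses a unitary matrix whose $k$-th power involves $k$ coordinates of $w$ at a time, and whose relevant eigenphases lie near $2\arctan(u\cdot w)$. We apply a Fejér kernel to this matrix and integrate over all scales of $w$.

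**Proposition 1 (Exposure of shallow networks).** *If $f$ is $\gamma$-overconfident and passes all $s$-feature tests, then $s<10/\gamma$ and $n\ge2^s$.*

*Proof.* With $u$ from Definition 1, Lemmas 1 and 2 give

$$\gamma\|f\|\le|g(u)|=\frac12\Big|\sum_ia_i\big(|u\cdot w_i|-F(w_i)\big)\Big|\le\frac{7\sqrt2}{s}\|f\|<\frac{10}{s}\|f\| .$$

For the second claim, merge parallel vectors in $\sum_ia_i|w_i\cdot x|$ and discard zero terms. Some term remains, since $g\ne0$. Choose a coordinate $d$ in which a remaining vector is nonzero, and rescale all such vectors to have $w_{id}=1$, adjusting $a_i$ accordingly. These vectors are now distinct. None of these operations changes a sum $\sum_i a_iF(w_i)$ with $F$ local.

While more than one of these vectors is left, pick a coordinate on which they are not all equal, and keep those with the least frequent value. Each step at least halves their number. We end with one vector $w_j$ and a set $\mathcal S$, consisting of $d$ and the picked coordinates, with $|\mathcal S|\le1+\log_2n$.

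Let $F(w)=|w_d|$ if $w|_{\mathcal S}$ is a multiple of $w_j|_{\mathcal S}$, and $F(w)=0$ otherwise. Then $\sum_ia_iF(w_i)=a_j\neq0$. Lemma 1 forces $|\mathcal S|\ge s+1$, so $n\ge2^s$. ∎

One network attains both bounds, up to a constant factor in $s$.

**Proposition 2.** *For every $s$ there is a shallow binary network with $2^{O(s)}$ units that is $\Omega(1/s)$-overconfident and passes all $s$-feature tests.*

*Proof.* Paturi (1992) proved that a real polynomial within $1/3$ of the majority function on $\{\pm1\}^{m}$, $m$ odd, has degree $\Omega(m)$. Choose an even $D=O(s)$ for which this rules out degree $s$ when $m=D-1$.

Let $T(w)=|\sum_dw_d|$ on $\{\pm1\}^D$. The function $\frac12(T(w',1)-T(w',-1))$ is the majority of $w'$. Hence no polynomial of degree at most $s$ is within $1/3$ of $T$. By linear programming duality there are coefficients $(a_w)$, orthogonal to all such polynomials, with $\sum_w|a_w|=1$ and $\sum_wa_wT(w)\ge1/3$.

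Set $g(x)=\sum_wa_w|w\cdot x|$. If $v$ is $s$-sparse, then $w\mapsto|w\cdot v|$ has degree at most $s$ on the cube, so $g(v)=0$. The network has $2^{D+1}$ units and cost $2\sqrt D$. At $u=(1,\dots,1)/\sqrt D$ it satisfies $g(u)\ge1/(3\sqrt D)$, so it is $1/(6D)$-overconfident. ∎

## 5 Exposure of Ensembles

We now allow any depth, any number of classes and any number of members. We prove two upper bounds, construct examples that match them, and combine the results in Theorem 1. The first upper bound is Maurey's argument.

**Lemma 3.** *For every $\gamma$-overconfident ensemble there is a nonzero $s$-sparse $v$ such that $\eta(x',v)\le2/(\gamma^2s)$ for all $x'$.*

*Proof.* Draw $d_1,\dots,d_s$ independently with probabilities $u_d^2$, and set $v=\frac1s\sum_ie_{d_i}/u_{d_i}$. Then $u\cdot v=1$, $\mathbb Ev=u$ and $\mathbb E\|M_k(u-v)\|^2\le1/s$. By (2) and Markov's inequality, the expected fraction of members in which $c$ does not lead is at most $2/(\gamma^2s)$. Some outcome achieves this bound. ∎

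Lemma 3 yields a failed test once $s>2K/\gamma^2$. Far fewer features suffice.

**Lemma 4 (Simultaneous sparsification).** *Let $M_1,\dots,M_K$ be matrices with $D$ columns and $\|M_k\|_F\le1$, and let $u$ be a unit vector. For every $s\geq1$ there is an $s$-sparse $v$ with*

$$\max_k\|M_k(u-v)\|=O\Big(\frac1{\sqrt s}+\frac{\sqrt K}{s}\Big).$$

The proof, in Appendix A.2, repeatedly removes a constant fraction of the coordinates. At each step it controls both the error of every member and the weighted column norms that determine its later errors.

We turn to the examples. Fix $\gamma\le1/10$ and put $r=\lfloor1/(100\gamma^2)\rfloor$, so that $r\ge1/(200\gamma^2)$. Let $D=r4^J$, with $J$ chosen below. Split the features into $r$ equal blocks of *level* $0$, and split every block of level $j<J$ into four equal children of level $j+1$. The blocks of level $J$ are single features.

Write $m(x)=\sum_dx_d$ and $m_B(x)=\sum_{d\in B}x_d$. Let $z(x)\in\mathbb R^r$ list the sums over the blocks of level $0$. For $\varepsilon$ uniform on $\{\pm1\}^r$, define

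$$\rho(x)=\mathbb E_\varepsilon|\varepsilon\cdot z(x)|+\frac1D\sum_d|x_d| .$$

The second and fourth moments of $\varepsilon\cdot z$ and Hölder's inequality give $\|z\|/\sqrt3\le\mathbb E|\varepsilon\cdot z|\le\|z\|$. Only four-wise independence is used here, so polynomially many units suffice if desired. The function $\rho$ is positive away from the origin and costs at most $4\sqrt D$. At the all-ones vector $\mathbf 1$ it is at most $2D/\sqrt r$.

Our members are of three kinds:

$$g_+=\frac{3|m|}{\sqrt r}+\rho,\qquad g_0=\frac{3m}{\sqrt r}-\rho,\qquad g_B=h_jm-|m_B| ,$$

where $B$ is a block of level $j$ and $h_j=108/(r2^j)$.

The first two cost at most $10\sqrt D$ and are at least $D/\sqrt r$ at $\mathbf 1$. The third costs at most $218\sqrt D/(\sqrt r\,2^j)$ and is at least $107D/(r2^j)$ at $\mathbf 1$. At $u=\mathbf 1/\sqrt D$, the ratio of value to cost is thus at least $1/(10\sqrt r)\ge\gamma$ for each kind. **Every ensemble made of these members is $\gamma$-overconfident.**

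**Lemma 5 (Few features).** *If $s<r/27$ and $J=0$, then $g_0(v)<0<g_+(v)$ for every nonzero $s$-sparse $v$.*

*Proof.* Here $z(v)=v$, so $3m(v)/\sqrt r\le3\sqrt{s/r}\,\|v\|<\|v\|/\sqrt3\le\rho(v)$. Also $g_+\ge\rho$. ∎

For larger $s$, a sparse vector can spread evenly over the blocks of level $0$. It must still concentrate at some finer level, and the members $g_B$ detect this.

**Lemma 6 (Many members).** *Let $s\ge r/27$. For some $D\le864^2s^2/r$ there is a $\gamma$-overconfident ensemble of $4D$ shallow binary networks such that, at every nonzero $s$-sparse $v$, each class leads in at least $s$ members.*

*Proof.* Let $J$ be the least integer with $r2^J\ge432s$. Then $J\ge4$ and $r2^J<864s$, so $s\le D\le864^2s^2/r$.

Take $D$ copies of $g_+$ and $D$ copies of $g_0$. For each $1\le j\le J$ and each block $B$ of level $j$, take $2^{J-j}$ copies of $g_B$. The latter number $\sum_{j=1}^Jr4^j2^{J-j}<2D$ in total. Add copies of $g_+$ to reach $4D$ members.

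Fix a nonzero $s$-sparse $v$. Class 1 leads in all copies of $g_+$. If $g_0(v)<0$, class 2 leads in $D\ge s$ members and we are done.

Otherwise $3m(v)/\sqrt r\ge\rho(v)>0$. Rescale $v$ so that $m(v)=1$, which gives $\|z(v)\|^2\le27/r$. Call a block $B$ of level $j$ *heavy* if $|m_B(v)|>h_j$, and *light* otherwise. A heavy block has $g_B(v)<0$. Let $n_j$ be the number of heavy blocks of level $j$.

Starting from level $0$, keep replacing a light block by its four children whenever these are all light. This ends in a partition of the features into blocks of three types:

- **Heavy blocks of level $0$.** Their values $|m_B(v)|$ add up to at most $\|z(v)\|^2/h_0\le1/4$.
- **Light single features.** At most $s$ of these are nonzero, so they contribute at most $sh_J\le1/4$.
- **Light blocks with a heavy child.** At most $n_j$ of these have level $j-1$, and each contributes at most $h_{j-1}$.

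The block sums add up to $1$. Therefore

$$\frac12\le\sum_{j=1}^Jn_jh_{j-1}=\frac{216}{r2^J}\sum_{j=1}^Jn_j2^{J-j}.$$

The last sum counts members $g_B$ in which class 2 leads. It is at least $r2^J/432\ge s$. ∎

> **Theorem 1 (Number of features needed to expose overconfidence).** *There are universal constants $\kappa_1,\kappa_2>0$ with the following property. Let $0<\gamma\le1/10$, let $s,K\ge1$ be integers, and put*
> $$s^*=\frac1{\gamma^2}+\frac{\sqrt K}{\gamma}.$$
>
> 1. *If $s\le\kappa_1s^*$, there is a $\gamma$-overconfident ensemble of $K$ binary networks with*
> $$\eta(x',v)\ge\kappa_1\min\{1,\ 1/(\gamma^2s)\}$$
> *on every $s$-feature test. Its members are shallow if $K\ge2$. Two hidden layers suffice if $K=1$.*
>
> 2. *Every $\gamma$-overconfident ensemble of $K$ networks has an $s$-feature test with $\eta\le2/(\gamma^2s)$. If $s\ge\kappa_2s^*$, it fails an $s$-feature test. Both statements hold from every starting point, and for all dimensions, depths, widths and numbers of classes.*
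>
> 3. *Among single shallow binary networks with at most $n\ge2$ units, the least $s$ for which every $\gamma$-overconfident network fails some $s$-feature test is $\Theta(\min\{1/\gamma,\log n\})$.*

*Proof.* Part 3 follows from Propositions 1 and 2. The first claim of part 2 is Lemma 3. For large $\kappa_2$, the error in Lemma 4 is below $\gamma/\sqrt2$. By (2), class $c$ then leads at $v$ in every member, which also shows $v\ne0$.

For part 1, take $\kappa_1<1/10800$ and suppose first that $s<r/27$.

- If $K\ge2$, use $\lfloor K/2\rfloor$ copies of $g_0$ and fill up with $g_+$. Lemma 5 gives $\eta\ge1/3$.
- If $K=1$, use the logits $(\phi(g_0),0)$. The extra layer changes neither the norm nor the value at $u$. On every test $g_0$ tends to $-\infty$, so $\eta=1/2$.

This covers all cases with $K=1$, since then $s\le2\kappa_1/\gamma^2<r/27$.

Now suppose $s\ge r/27\ge1/(5400\gamma^2)$. Then $\kappa_1/\gamma^2\le s/2$, so $s\le\kappa_1s^*$ implies $K\ge\gamma^2s^2/(4\kappa_1^2)$. The ensemble of Lemma 6 has $4D=O(\gamma^2s^2)$ members, which is at most $K$ for small $\kappa_1$. Repeat it $\lfloor K/(4D)\rfloor$ times and fill up with $g_+$. Each class then leads in a fraction at least $s/(8D)=\Omega(1/(\gamma^2s))$ of the members. ∎

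## 6 The Examples on Data

For $K\geq2$, the lower bound in Theorem 1 holds up to a constant for all four metrics, by Section 3.3. These ensembles have two further properties.

First, they can look perfect in a benchmark. Fix a ball containing the data. Large negative biases switch off, on this ball, the units that form $\rho$ and $|m_B|$. The term $|m|$ can be replaced by $\phi(m+b)+\phi(-m-b)-b$, which equals $m$ on the ball for large $b$. After rescaling the output layers, all members compute the same logistic regression there. None of this affects leading classes or normalized margins.

Class variance and mutual information are now exactly zero on the data and have positive limits on every $s$-feature test. For any finite collection of such tests, both metrics reach an AUC-ROC of one at large scaling factors. Yet all four metrics tend to zero on an open cone.

Second, the examples are stable. The nonzero $s$-sparse directions form a compact set and leading is a strict inequality. The lower bound on $\eta$ therefore survives small perturbations of all weights, at an arbitrarily small loss in $\gamma$. Every member has an active unit far along each axis. After a generic perturbation its Jacobian there has no zero entries, which is the hypothesis of Ulmer and Cinà (2021).

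## 7 Discussion

Theorem 1 shows how far single-feature results can be extended. Overconfidence in an arbitrary direction is always visible on a number of features independent of the dimension. That number is unbounded, however, and at a fixed margin it grows like $\sqrt K$. Good performance under single-feature scaling thus does not certify an ensemble's behaviour far from the data.

The faster rate $1/\gamma$ is special to a single shallow binary network. A second member or a second hidden layer restores the rate $1/\gamma^2$. So does a third class, as the logits $(g_0,0,0)$ show by Lemma 5.

The bounds also apply to GELU networks, about which Ulmer and Cinà ask. GELU differs from the ReLU by a bounded function, so (1) holds with $f^\infty$ the bias-free ReLU network with the same weights. The example with two hidden layers needs only that GELU tends to zero at $-\infty$. Theorem 1 therefore carries over, reading $\eta$ as a lower limit in lower bounds and as an upper limit in upper bounds.

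Our results concern the worst case, and we have not optimized the constants. We do not claim that training produces the examples, or that a failing test is easy to find without knowing $u$. Section 4 also relies on exact cancellation along sparse directions. A version that tolerates small nonzero slopes remains open.

## A Additional Proofs

### A.1 Proof of Lemma 2

Discard the coordinates with $u_d=0$. This preserves $\mu=u\cdot w$ and can only decrease $\|w\|$.

**The function.** Following Kothari and O'Donnell (2023), define the unitary matrix

$$U=R\,\mathrm{diag}(e^{2i\theta_d}),\qquad R=2uu^\top-I,\qquad\theta_d=\arctan(w_d/u_d).$$

Let $\ell=s+1$, $G(\omega)=\sin(\ell\omega)/(\ell\sin\omega)$ and $P=G^2$. This is the Fejér kernel normalized so that $0\le P\le P(0)=1$. It satisfies

$$1-P(\omega)=\sum_{k=1}^sc_k(1-\cos2k\omega),\qquad c_k=\frac{2(\ell-k)}{\ell^2}.$$

Set

$$\Psi(w)=\sum_{k=1}^sc_k\big(1-\mathrm{Re}\,u^\top U^ku\big),\qquad\tilde F(w)=\int_0^\infty\Psi(\lambda w)\,\frac{d\lambda}{\lambda^2}.$$

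Expanding the matrix product writes $u^\top U^ku$ as a combination of the numbers $e^{2i(\theta_{d_1}+\dots+\theta_{d_k})}$. The coefficients are real, do not depend on $w$, and sum to $u^\top R^ku=1$. Hence $\Psi$ is a finite linear combination of the functions

$$1-\cos\big(2(\theta_{d_1}+\dots+\theta_{d_k})\big),\qquad k\le s.$$

Each of these depends on at most $s$ coordinates, is even and bounded, and vanishes to second order at $w=0$. Its integral therefore converges, and a change of variables gives the homogeneity required in Definition 2. Thus $\tilde F$ is $s$-local.

**The spectrum.** We claim that

$$\big|\Psi(w)-\big(1-P(\arctan\mu)\big)\big|\le\min\{1,\ 44\|w\|^2\}. \tag{3}$$

By continuity we may assume $\mu\ne0$. Take an orthonormal eigenbasis of $U$ with eigenvalues $e^{2i\omega_j}$, where $\omega_j\in[0,\pi)$. Let $\hat u_j$ and $\hat w_j$ be the coordinates of $u$ and $w$ in this basis. Then

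$$\Psi(w)=1-\sum_j|\hat u_j|^2P(\omega_j),$$

which gives the bound $1$ in (3).

The diagonal factor of $U$ maps $u-iw$ to $u+iw$, and $R(u+iw)=u-iw+2i\mu u$. Consequently

$$(e^{2i\omega_j}-1)(\hat u_j-i\hat w_j)=2i\mu\hat u_j .$$

If $\omega_j=0$, then $\hat u_j=0$, and we omit this index. For the other indices put $y_j=\mu\cot\omega_j$. The identity becomes

$$(y_j-1)\hat u_j=-i(\hat w_j-\mu\hat u_j).$$

The vector $w-\mu u$ is orthogonal to $u$ and has norm at most $\|w\|$. It follows that

$$\sum_j|\hat u_j|^2(y_j-1)=0,\qquad\sum_j|\hat u_j|^2(y_j-1)^2\le\|w\|^2. \tag{4}$$

**A Taylor bound independent of $s$.** Define $H:\mathbb R\to[0,1]$ by $H(\mu\cot\omega)=P(\omega)$ for $0<\omega<\pi$. Under $y=\mu\cot\omega$, the operator $y\,d/dy$ becomes $-\mathcal T$, where $\mathcal T=\sin\omega\cos\omega\,d/d\omega$. We compute

$$\mathcal TG=\cos\omega\cos\ell\omega-G\cos^2\omega,$$

$$\mathcal T^2G=-\sin^2\omega\cos\omega\cos\ell\omega-\ell\sin\omega\sin\ell\omega\cos^2\omega-(\mathcal TG)\cos^2\omega+2G\sin^2\omega\cos^2\omega .$$

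Since $|G|\le1$ and $G\,\ell\sin\omega\sin\ell\omega=\sin^2\ell\omega$, we obtain $|\mathcal TG|\le2$ and $|G\,\mathcal T^2G|\le5$. Hence $|\mathcal TP|\le4$ and $|\mathcal T^2P|\le18$. In terms of $H$, this gives $|yH'(y)|\le4$ and $|y^2H''(y)|\le22$. Therefore, for every real $y$,

$$|H(y)-H(1)-H'(1)(y-1)|\le44(y-1)^2 .$$

For $|y-1|\le1/2$ this is Taylor's theorem. Otherwise the left side is at most $1+4|y-1|\le12(y-1)^2$.

Average this inequality over the $y_j$ with weights $|\hat u_j|^2$ and apply (4). Since $H(1)=P(\arctan\mu)$, this proves (3).

**Integration over scales.** Substitute $\lambda|\mu|=\tan\omega$ and use $\int_0^{\pi/2}(1-\cos2k\omega)\sin^{-2}\omega\,d\omega=k\pi$. This gives

$$\int_0^\infty\big(1-P(\arctan\lambda\mu)\big)\frac{d\lambda}{\lambda^2}=Z|\mu|,\qquad Z=\pi\sum_{k=1}^skc_k=\frac{\pi s(s+2)}{3(s+1)}\ge s,$$

an identity that also holds for $\mu=0$. Applying (3) to $\lambda w$ yields

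$$\big|\tilde F(w)-Z|\mu|\big|\le\int_0^\infty\min\{1,44\lambda^2\|w\|^2\}\frac{d\lambda}{\lambda^2}=2\sqrt{44}\,\|w\|\le14\|w\| .$$

The function $F=\tilde F/Z$ proves the lemma. ∎

### A.2 Proof of Lemma 4

We use two published results.

- **Gaussian correlation** (Royen, 2014). The standard Gaussian measure of a finite intersection of closed, origin-symmetric convex sets is at least the product of their measures.
- **Partial coloring** (Rothvoss, 2014, Theorem 2). A closed, origin-symmetric convex set in $\mathbb R^n$ of standard Gaussian measure at least $e^{-n/500}$ contains a point of $[-1,1]^n$ with at least $n/9000$ coordinates equal to $\pm1$. We need this only for large $n$.

If $s$ is below any fixed constant, $v=0$ proves the lemma. We may therefore assume that $s$ exceeds a large universal constant. Put

$$q_{kd}=\|M_ke_d\|^2,\qquad\pi_d=\frac12\Big(u_d^2+\frac1K\sum_kq_{kd}\Big).$$

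For weights $t\in[0,\infty)^D$, define

$$v(t)=(t_du_d)_d,\qquad\Pi(t)=\sum_dt_d\pi_d,\qquad Q_k(t)=\sum_dt_dq_{kd}.$$

We start from $t=\mathbf 1$, where $v(t)=u$, $\Pi(t)\le1$ and $Q_k(t)\le1$.

**One step.** Suppose that $t$ has $N>s$ nonzero entries and that $\Pi(t)\le2$. Let $\mathcal I$ be the set of indices with $t_d>0$ and $t_d\pi_d\le4/N$. Then $n=|\mathcal I|\ge N/2$, and for $d\in\mathcal I$,

$$t_du_d^2\le\frac8N,\qquad\sum_kt_dq_{kd}\le\frac{8K}N. \tag{5}$$

Consider the following symmetric convex constraints on $y\in\mathbb R^{\mathcal I}$, where (7) and (8) are imposed for every $k$:

$$\Big|\sum_{d\in\mathcal I}y_dt_d\pi_d\Big|\le\frac{240}N, \tag{6}$$

$$\Big|\sum_{d\in\mathcal I}y_dt_dq_{kd}\Big|\le\frac{480K}N, \tag{7}$$

$$\Big\|\sum_{d\in\mathcal I}y_dt_du_dM_ke_d\Big\|\le\frac{480\sqrt K}N+4\sqrt{\frac{Q_k(t)}N}. \tag{8}$$

Let $y$ be standard Gaussian. For each constraint, let $\beta$ be the second moment of its left side divided by the square of its right side.

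- For (6), $\beta\le n/3600$.
- For (7), the second moments sum over $k$ to at most $n(8K/N)^2$, by (5). The values of $\beta$ thus sum to at most $n/3600$.
- For (8), the second moment is $\sum_{d\in\mathcal I}(t_du_d^2)(t_dq_{kd})$. It is at most $8Q_k(t)/N$, so each $\beta\le1/2$. Its sum over $k$ is at most $64nK/N^2$, so the values of $\beta$ again sum to at most $n/3600$.

Each constraint holds with probability at least $e^{-2\beta}$. For $\beta\le1/2$ this follows from Markov's inequality and $1-\beta\ge e^{-2\beta}$. If $\beta>1/2$, the constraint is scalar, and its probability is at least $\sqrt{2/\pi}\,e^{-1}\beta^{-1/2}\ge e^{-2\beta}$.

By Gaussian correlation, all constraints hold together with probability at least $e^{-n/600}$. Partial coloring gives a solution $y\in[-1,1]^{\mathcal I}$ with at least $n/9000$ entries equal to $\pm1$. Replacing $y$ by $-y$ if necessary, at least $N/36000$ entries equal $-1$.

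Replace $t_d$ by $t_d(1+y_d)$ for $d\in\mathcal I$. The weights stay nonnegative, and at most $(1-1/36000)N$ of them are nonzero. The changes in $\Pi$, $Q_k$ and $M_kv(t)$ are bounded by (6), (7) and (8), respectively.

**Iteration.** Repeat this step until at most $s$ weights are nonzero. Let $N_1>N_2>\dots$ be the support sizes at the start of the steps, all of which exceed $s$. They decrease geometrically, so

$$\sum_{i\le j}N_i^{-1}=O(N_j^{-1}),\qquad\sum_{i\le j}N_i^{-1/2}=O(N_j^{-1/2}).$$

By (6) and induction, $\Pi\le1+O(1/s)\le2$ throughout, so every step is permitted. By (7), $Q_k\le1+O(K/N_j)$ at the start of step $j$. By (8), this step therefore changes $M_kv(t)$ by $O(N_j^{-1/2}+\sqrt K/N_j)$.

Summing over the steps, the final $s$-sparse vector $v$ satisfies $\|M_k(u-v)\|=O(1/\sqrt s+\sqrt K/s)$ for every $k$. ∎
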